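# How Many Synthetic Examples Can Pass as Real? Generative Data Augmentation without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative data augmentation (GDA) enlarges a train set with examples from a model fitted to that same set. Existing theory gives sufficient conditions for it to work, and lower bounds for particular families. We determine, for every dominated class of distributions, when $m_S$ real and $m_G\gg\sqrt{m_S}$ synthetic examples can replace $m_T=m_S+m_G$ real examples for all downstream learners. *Up to logarithmic factors, this is possible exactly when the class can be learned to squared Hellinger error $m_T/m_G^2$.* No assumption on dimension, smoothness or likelihood ratios is made. Sufficiency uses a filter that knows the distribution and rejects at most $m_T/m_G$ synthetic examples; necessity holds with or without it.

The law depends on keeping the real data. If a single real example may be discarded, an unlearnable class admits any $o(m_S)$ additional examples. For procedures that may rewrite the data we find a sharp threshold instead: *doubling a dataset with total variation error below $1/4$ forces learnability at the parametric rate, and $1/4$ cannot be increased.*

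## 1 Introduction

Samples from generative models are now a common source of training data, with reported gains in standard and adversarially robust classification [2, 3]. Often the generator sees only the train set that it is meant to enlarge. It then adds no information, and it is unclear how far its samples can take the place of new observations.

Zheng, Wu and Li [1] analyzed this procedure through algorithmic stability. Their bound contains the divergence between the learned and the true distribution, which suggests that GDA needs an accurate generator. They left lower bounds open, and there is reason to doubt that a general one exists. Axelrod et al. [4] showed that a dataset can sometimes be enlarged undetectably even when its distribution cannot be learned from it. Known impossibility results rely on the structure of the class, such as a product form or linear algebra [5, 9]. We therefore ask:

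- *Does successful GDA require the distribution to be learnable, whatever the class?*
- *How many synthetic examples can be used as if they were real?*

Our first main contribution (Theorem 3.1) answers both questions above the square-root scale. Let $r_m$ be the minimax squared Hellinger risk from $m$ examples. Ignoring logarithmic factors in the risk and the sample size,

$$m_G\text{ synthetic examples can pass as real}\quad\Longleftrightarrow\quad r_{m_S}\lesssim m_S/m_G^2\qquad(\sqrt{m_S}\ll m_G\le m_S).$$

The main difficulty is the forward implication. An augmented set holds less information about the distribution than a real set of its size. In a general class, however, one example may hold more information than all the others together, so this deficit can be invisible. We separate examples by the amount of information they carry and detect the deficit one scale at a time.

Our second main contribution shows that this implication is a property of GDA specifically. It fails as soon as one real example may be discarded (Theorem 3.2). For unrestricted procedures with $m_G=\gamma m_S$, the regime emphasized in [1], we find the exact error below which learning is still forced (Theorem 3.3).

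## 2 Preliminaries

### 2.1 Notations

Examples lie in a standard Borel space $\mathcal Z$ and may include labels. The true distribution $\mathcal D$ belongs to a class $\mathcal P$ whose members have densities with respect to a common $\sigma$-finite measure $\nu$. This is our only assumption, and it is automatic when $\mathcal Z$ or $\mathcal P$ is countable.

We write $d_{\rm TV}$ for total variation and $h^2(P,Q)=1-\int\sqrt{pq}\,d\nu$ for squared Hellinger distance. A generator maps a train set $S$, possibly at random, to a distribution $\mathcal D_G(S)$. The minimax risk is

$$r_m=\inf_G\sup_{\mathcal D\in\mathcal P}\mathbb E_{S\sim\mathcal D^m}\,h^2(\mathcal D,\mathcal D_G(S)).$$

We write $a\lesssim b$ for $a\le Cb$. Constants never depend on $\mathcal P$ or on sample sizes unless we say so.

### 2.2 Generative data augmentation

**Definition 2.1 (GDA scheme).** Let $m_T=m_S+m_G$ and $s=\lfloor m_T/m_G\rfloor$. Given $S\sim\mathcal D^{m_S}$, a scheme proceeds as follows.

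1. A randomized map, which may depend on $\mathcal P$ but not on $\mathcal D$, produces $m_G+s$ candidates from $S$.
2. A filter, which may depend on $\mathcal D$, rejects $s$ candidates. The others form $S_G$.
3. The output is $\widetilde S=S\cup S_G$ in uniformly random order.

Its *error* is $\sup_{\mathcal D\in\mathcal P}d_{\rm TV}(\mathrm{law}(\widetilde S),\mathcal D^{m_T})$.

The procedure of [1] is the case where the candidates are i.i.d. from $\mathcal D_G(S)$ and the first $m_G$ are always kept. We call it *plain GDA*.

The error is at most $\varepsilon$ exactly when, for every $\mathcal D$, every learner and every $[0,1]$-valued loss, training on $\widetilde S$ and training on $m_T$ real examples give expected risks within $\varepsilon$. Any i.i.d. guarantee at size $m_T$, such as the stability bound of [6], then holds for $\widetilde S$ with $\varepsilon$ added to its failure probability.

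### 2.3 Sample amplification

An *amplifier* [4] is any randomized map from $\mathcal Z^{m_S}$ to $\mathcal Z^{m_T}$ that does not depend on $\mathcal D$. It has no filter, but it may change or discard real examples. Its error is defined as above. The main general tool for constructing amplifiers is the following.

**Theorem 2.1 (Shuffling bound, [5]).** *Draw $a$ examples from $P$ and $k$ examples from $Q$ independently, and put them in uniformly random order. The resulting law $R$ satisfies*

$$\chi^2(R\,\|\,P^{a+k})\le\Big(1+\frac{k}{a+k}\,\chi^2(Q\|P)\Big)^k-1.$$

## 3 Main theoretical results

Section 3.1 gives the general law. Section 3.2 shows that it requires keeping every real example, and Section 3.3 treats arbitrary amplifiers.

### 3.1 General law for GDA

**Theorem 3.1 (Augmentation is equivalent to learning, proof in Appendices A.2 and A.3).** *Let $m_S\ge2$ and $m_G^2\ge m_T$.*

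*(i) For every $\varepsilon<1$ there is $C=C(\varepsilon)$ such that, if some GDA scheme has error at most $\varepsilon$, then*

$$r_{\lceil Cm_T\log m_T\rceil}\le C\,\frac{m_T\log^2m_T}{m_G^2}.$$

*(ii) There is a GDA scheme with conditionally i.i.d. candidates whose error is $\lesssim m_G\sqrt{r_{\lfloor m_S/2\rfloor}/m_T}$.*

Part (ii) is a truncation of the construction in [5]. Part (i) is the main result. To prove it, we put a prior on $\mathcal P$ and measure the information in an example by the log-ratio of its true and predicted densities. The proof has two stages.

- A synthetic example carries little information given the rest of $\widetilde S$. A leave-one-out count on $\widetilde S$ therefore underestimates the mass of very informative examples. This bounds the mass of examples that carry more than $m_T^2$ nats.
- We then condition on all examples above the current information level. The information in the others concentrates, which exposes the deficit and lets us lower the level by a constant factor. After $O(\log m_T)$ rounds we obtain a Hellinger bound.

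Both stages use $S\subseteq\widetilde S$.

**Remark. Selection of augmentation size.** Fix $\varepsilon\in(0,1)$ and let $m_G^*$ be the largest size at which some scheme has error at most $\varepsilon$. Solving the two inequalities of Theorem 3.1 for $m_G$ gives the following, with constants that may depend on the class.

**Corollary 3.1.**
- *If $r_m=m^{-\alpha+o(1)}$ with $0<\alpha<1$, then $m_G^*=m_S^{(1+\alpha)/2+o(1)}$.*
- *If $r_m\to0$, then $m_G^*/\sqrt{m_S}\to\infty$. Otherwise $m_G^*=O(\sqrt{m_S}\log m_S)$.*

**Remark. Strong converse.** Part (i) holds for every $\varepsilon<1$. Thus in the first case of the corollary, a polynomially larger $m_G$ makes the error of every scheme tend to one.

**Remark. Role of the filter.** The filter strengthens (i), and (ii) is false without it. Take all uniform distributions on a $(1-\rho)$ fraction of a very large finite set. The uniform distribution on the whole set shows that $r_m\le\rho$. Real samples have no repeats, and a new point misses a random support with probability about $\rho$. As the set grows, every unfiltered scheme therefore has error at least $1-(1-\rho)^{m_G}-o(1)$. When $\rho\asymp m_T/m_G^2$, the number of invalid points has the order $m_T/m_G$ of our rejection budget.

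### 3.2 Discarding one real example

A *document* is a finite string of tokens from a countably infinite vocabulary. Draw a level $\ell\in\{1,2,\dots\}$ with $\mathbb P(\ell\ge j)=1/j$, and then draw $2^\ell$ i.i.d. tokens from an unknown distribution. Let $\mathcal P_{\rm doc}$ be the class of all such laws.

**Theorem 3.2 (Amplification without learning, proof in Appendix A.4).** *The class $\mathcal P_{\rm doc}$ has $r_m=1$ for every $m$. Nevertheless, for $1\le m_G\le m_S$ it has an amplifier that keeps $m_S-1$ of the real examples and has error $\lesssim(m_G/m_S)^{1/3}$.*

**Remark. Comparison with Theorem 3.1.** On this class, keeping all real examples permits only $O(\sqrt{m_S}\log m_S)$ additions. Keeping all but one permits any $o(m_S)$ additions with vanishing error. Hence no lower bound that applies to all amplifiers can imply Theorem 3.1(i).

### 3.3 A sharp threshold for arbitrary amplifiers

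For an integer $\gamma\ge1$, define

$$\tau_\gamma=\max_{0\le u\le1}(u-u^{1+\gamma})=\frac{\gamma}{(1+\gamma)^{1+1/\gamma}}.$$

In particular, $\tau_1=1/4$.

**Theorem 3.3 (Sharp threshold, proof in Appendix A.5).** *Let $m_G=\gamma m_S$.*

*(i) Suppose that some amplifier has error at most $\varepsilon<\tau_\gamma$. Then, with $C=C(\gamma,\varepsilon)$, some generator trained on $\lceil Cm_S\rceil$ examples has $h^2(\mathcal D,\mathcal D_G)\le C/m_S$ with probability at least $0.9$ for every $\mathcal D\in\mathcal P$.*

*(ii) For $\mathcal P_{\rm doc}$, the optimal error tends to $\tau_\gamma$ as $m_S\to\infty$.*

**Remark. The $o(1/\sqrt m)$ condition.** For sufficiently stable learners, [1] identifies a divergence of $o(1/\sqrt m)$ as the condition under which its upper bound gives a faster rate. Under our criterion, the Hellinger form of this condition is necessary and sufficient, with no logarithmic loss.

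**Corollary 3.2 (Proof in Appendix A.5).** *Fix $\gamma$, and let the class vary with $m=m_S$. For $m_G=\gamma m$, the following are equivalent.*

1. *Some amplifier has error $o(1)$.*
2. *Some generator trained on $m$ examples has $\sqrt m\,h(\mathcal D,\mathcal D_G(S))\to0$ in probability, uniformly over the class.*
3. *Plain GDA with some generator has error $o(1)$.*

## 4 Related work

**Theory of GDA.** Our setting and questions come from [1]. Later work applies its bound to deep networks [7] or controls the effect of augmentation in Wasserstein distance [8]. These are upper bounds in terms of the error of a given generator.

**Sample amplification.** The closest work is by Axelrod et al. [4, 5]. The first paper introduces the indistinguishability criterion, solves the discrete and Gaussian location models, and shows that keeping the input is a real restriction for Gaussians. The second proves that learning in $\chi^2$ divergence suffices for amplification. It gives matching lower bounds for product models and several other families, and examples in which the sample complexities of amplification and learning are related differently. Bansal, Caro and Mahajan [9] prove lower bounds for structured classes such as parities. To our knowledge, no earlier converse covers every dominated class.

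**Information in additional observations.** The optimal error of an amplifier is the Le Cam deficiency between $m_S$ and $m_T$ observations. Le Cam [10] and Mammen [11] bound it under dimension conditions, and Low and Zhou [12] study the related Poissonization problem for smooth densities.

**Techniques.** Relating information increments to predictive risk is standard [13], as is comparing tails of information densities [14]. The leave-one-out variance calculation follows [15, 16].

## 5 Conclusion

Above the square-root scale, a train set can be extended with synthetic examples that pass as real precisely to the extent that its distribution can be learned. This holds for every dominated class, provided that all real examples are kept. For arbitrary amplifiers, learning is forced below the sharp error $\tau_\gamma$.

**Limitations.** Theorem 3.1 has logarithmic gaps and does not cover $m_G^2<m_T$. A two-sided characterization without a filter remains open outside the setting of Corollary 3.2. Our criterion concerns all learners at once, so a particular learner may still benefit from detectably synthetic data. We make no computational claims.

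## Appendix A. Proofs

Write $n=m_S$, $k=m_G$, $N=m_T$ and $\zeta=N/k^2$. Note that $1/N\le1/k\le s/k\le\zeta$. We may take $\nu$ to be a probability measure. For a sequence $x$, $p(x)$ denotes the product density.

### A.1 Bayesian preliminaries

**Lemma A.1.** *Fix $m,j\ge1$. For estimating $\mathcal D^j$ from $m$ examples under squared Hellinger loss, the minimax risk equals the supremum of the Bayes risks over finitely supported priors.*

*Proof.* Let $\mathcal K$ consist of the nonnegative $\xi\in L^2(\nu^m\otimes\nu^j)$ with $\int\xi(x,z)^2d\nu^j(z)\le1$ for almost every $x$. This set is convex and weakly compact. An estimator defines an element of $\mathcal K$, namely the square root of the density of its absolutely continuous part. Its risk is

$$1-\int p(x)\sqrt{p(z)}\,\xi(x,z).$$

Conversely, normalizing $\xi(x,\cdot)^2$ gives an estimator whose risk is at most this expression. The expression is affine in $\xi$. It is weakly continuous on $\mathcal K$, because replacing $p(x)$ by $\min(p(x),c)$ changes it by at most $\int(p(x)-c)_+$, which tends to zero as $c\to\infty$. The minimax theorem [17] now applies. ∎

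Fix a finitely supported prior $\pi$. Draw $\theta\sim\pi$ and, given $\theta$, draw $Z_*,Z_1,Z_2,\dots$ i.i.d. from $P_\theta$. Put $Z^j=(Z_1,\dots,Z_j)$ and $\bar p(x)=\sum_\theta\pi(\theta)p_\theta(x)$, and let $\bar p(z\mid x)$ be the predictive density. Define

$$f(x)=\log\frac{p_\theta(x)}{\bar p(x)},\qquad\Delta(z\mid x)=f(x+z)-f(x)=\log\frac{p_\theta(z)}{\bar p(z\mid x)}.$$

We suppress the dependence on $\theta$ and set $f=-\infty$ where $p_\theta=0$. Since $f$ is symmetric, we add and remove entries as in a multiset. The bound $f\le\log(1/\pi(\theta))$ and part (a) below show that $f(Z^j)$ has all moments.

**Lemma A.2.** *Let $A\subseteq B$ be finite index sets, and let $X$ be a real sample.*

*(a) $\mathbb E[e^{f(Z_A)-f(Z_B)}\mid\theta]\le1$.*

*(b) $\mathbb E(\Delta(Z_*\mid Z_B)-\Delta(Z_*\mid Z_A))_+\le1$.*

*(c) If an amplifier maps $X$ to $T$, then $\mathbb Ee^{f(T)-f(X)}\le1$. If $T$ consists of $X$ and any $k$ of $k+s$ candidates generated from $X$, then $\mathbb E(f(T)-f(X))_+\lesssim\min(s\log N,N)$.*

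*(d) Suppose the law of $T$ given $\theta$ is always within $\varepsilon$ of $P_\theta^M$. Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E\mid\theta)\ge1-\varepsilon$ such that, for all $R\ge0$,*

$$\mathbb E[\mathbf 1_{\mathcal E}R(\theta,T)\mid\theta]\le\mathbb E[R(\theta,Z^M)\mid\theta].$$

*Proof.* (a) The exponential equals $\bar p(Z_{B\setminus A}\mid Z_A)/p_\theta(Z_{B\setminus A})$. Integrate over $Z_{B\setminus A}$.

(b) The exponential of the difference is $\bar p(Z_*\mid Z_A)/\bar p(Z_*\mid Z_B)$, which has mean at most one given $Z_B$. Use $x_+\le e^x$.

(c) If $\Pi$ is the kernel of the amplifier, then

$$\mathbb Ee^{f(T)-f(X)}\le\iint\bar p(x)\sum_\theta\pi(\theta)e^{f(y)}\,\Pi(x,dy)\,d\nu(x)\le1.$$

In the second case, sum this bound over the $\binom{k+s}{s}$ possible selections. Jensen's inequality gives $\mathbb E(f(T)-f(X))_+\le\log(1+\binom{k+s}{s})$, and $k+s\le2N$.

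(d) Given $\theta$, accept $T$ with probability $\min(1,dP_\theta^M/d\,\mathrm{law}(T))$, using fresh randomness. Let $\mathcal E$ be acceptance. ∎

### A.2 Proof of Theorem 3.1(i)

Assume a scheme with error at most $\varepsilon$ exists, and put $\eta=(1-\varepsilon)/4$. Constants in this subsection depend only on $\varepsilon$. Since $\zeta\le1$, we have $k\ge2$ and $N\ge3$. The next two lemmas hold for every finitely supported prior, so they can be iterated with a posterior as the new prior.

Put $t_0=N^2$ and $g(x)=\min(1,x_+/t_0)$. Define

$$U(x)=\int g(\Delta(z\mid x))\,dP_\theta(z),\qquad u_j=\mathbb EU(Z^j).$$

**Lemma A.3 (Very informative examples).** $u_{2N}\le(1-\eta)u_0+C\zeta$.

*Proof.* For a sequence $x$ of length $j$, consider the leave-one-out statistic

$$\Xi(x)=\sum_{i=1}^jg(\Delta(x_i\mid x_{-i}))-jU(x).$$

*Step 1: $\Xi$ is small on real data.* Let

$$d_j=\mathbb E\big|g(\Delta(Z_*\mid Z^{j+1}))-g(\Delta(Z_*\mid Z^j))\big|.$$

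The function $g$ is nondecreasing and $1/t_0$-Lipschitz. Lemma A.2(b) therefore gives $u_{j'}\le u_j+1/t_0$ for $j\le j'$, and $d_j\le u_j-u_{j+1}+2/t_0$. Hence

$$\sum_{j<2N}d_j\le u_0+4/N.\tag{1}$$

Within $Z^j$, set $\xi_i=g(\Delta(Z_i\mid Z_{-i}))-U(Z_{-i})$. Given $(\theta,Z_{-i})$ it has mean zero, and $\mathbb E\xi_i^2\le u_{j-1}$. Define $\xi_1',\xi_2'$ in the same way, but conditioning only on $Z_3,\dots,Z_j$. Integrating over $Z_1$ or $Z_2$ shows that $\xi_1\xi_2'$, $\xi_1'\xi_2$ and $\xi_1'\xi_2'$ have mean zero. Thus

$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')\le\mathbb E(\xi_1-\xi_1')^2\le d_{j-2}.$$

Also $\mathbb E|U(Z_{-i})-U(Z^j)|\le d_{j-1}$. It follows that

$$\mathbb E|\Xi(Z^j)|\le\sqrt{ju_{j-1}+j^2d_{j-2}}+jd_{j-1}.$$

By (1), there is $n'\in\{n+1,\dots,n+N\}$ such that, with $M=n'+k\le2N$,

$$d_{n'-2}+d_{n'-1}+d_{M-2}+d_{M-1}\le4(u_0+4/N)/N.$$

For this choice,

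$$\mathbb E|\Xi(Z^{n'})|+\mathbb E|\Xi(Z^M)|\lesssim\sqrt{Nu_0}+1.\tag{2}$$

*Step 2: augmentation lowers $\Xi$.* Let $X=Z^{n'}$. Apply the scheme to its first $n$ entries and keep the rest. The output $T\supseteq X$ has law within $\varepsilon$ of $P_\theta^M$. Take $\mathcal E$ from Lemma A.2(d). On this event all quantities below are almost surely finite. Set

$$\Gamma=(f(T)-f(X))_++\max_{A\subseteq B\subseteq T+Z_*}\big(f(A)-f(B)\big).$$

The maximum has $3^{M+1}$ terms, so Lemma A.2(a), (c) and (d) give $\mathbb E\mathbf 1_{\mathcal E}\Gamma\lesssim N$.

Let $y$ be a synthetic entry and $x$ a real entry. The inclusions $X\subseteq T-y$, $X-x\subseteq T-x$ and $X+Z_*\subseteq T+Z_*$ give, respectively,

$$\Delta(y\mid T-y)\le\Gamma,\qquad\Delta(x\mid T-x)\le\Delta(x\mid X-x)+\Gamma,\qquad\Delta(Z_*\mid T)\ge\Delta(Z_*\mid X)-\Gamma.$$

Apply $g$, sum over the entries and average over $Z_*$. This yields

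$$\Xi(T)\le\Xi(X)-kU(X)+2M\,\mathbb E_{Z_*}\Gamma/t_0.$$

By (2), we obtain $k\,\mathbb E\mathbf 1_{\mathcal E}U(X)\lesssim\sqrt{Nu_0}+1$.

*Step 3: the complement of $\mathcal E$.* The variable $U(\emptyset)$ depends only on $\theta$. Lemma A.2(b) thus gives $\mathbb E\mathbf 1_{\mathcal E^c}U(X)\le\varepsilon u_0+1/t_0$. Altogether,

$$u_{2N}\le u_{n'}+1/t_0\le\varepsilon u_0+C\big(\sqrt{\zeta u_0}+\zeta\big).$$

The AM–GM inequality completes the proof. ∎

For nonnegative functions define $K(u,v)=\int(u\log(u/v)-u+v)\,d\nu$. Its integrand is at least $(\sqrt u-\sqrt v)^2$. Put $c_0=(\eta/6)^2$.

**Lemma A.4 (One scale).** *Let $t\ge\log N$, and let $q$ be a density not depending on $\theta$. Let $H_\theta$ be sets such that $p_\theta\le e^tq$ outside $H_\theta$, and such that each $a_\theta=P_\theta(H_\theta)$ is either at most $c_0$ or equal to $1$. Put*

$$a=\mathbb Ea_\theta,\qquad p_\theta^\circ=p_\theta\mathbf 1_{H_\theta^c},\qquad\kappa_j=\mathbb EK\big(p_\theta^\circ,\bar p(\cdot\mid Z^j)\big).$$

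*Then $\kappa_N\le(1-2\eta)\kappa_0+C(\zeta t+a\log N)$.*

*Proof.* Call points of $H_\theta$ *heavy* and all others *light*. Write $\Delta_j=\Delta(Z_*\mid Z^j)$ and $\phi(x)=x-1+e^{-x}$. By definition,

$$\kappa_j=\mathbb E[\Delta_j;Z_*\text{ light}]+a,\qquad\mathbb E[\phi(\Delta_j);Z_*\text{ light}]\le\kappa_j.\tag{3}$$

We also have

$$\kappa_{j'}\le\kappa_j+a\qquad(j\le j').\tag{4}$$

Indeed, let $w=\mathbb E[p_\theta^\circ\mid Z^{j'}]$. Every function $v$ determined by $Z^{j'}$ satisfies $\mathbb EK(p_\theta^\circ,v)=\mathbb EK(p_\theta^\circ,w)+\mathbb EK(w,v)$. Taking $v=\bar p(\cdot\mid Z^j)$ shows that the first term on the right is at most $\kappa_j$. For $v=\bar p(\cdot\mid Z^{j'})\ge w$, the second term is at most $\mathbb E\int(v-w)=a$.

*Step 1: concentration given the heavy entries.* Let $\bar f(x)$ be the expectation of $f$ after each light entry of $x$ is independently redrawn from $P_\theta(\cdot\mid H_\theta^c)$. It has the form $B(x^H,l)$, where $x^H$ is the multiset of heavy entries and $l$ is the number of light entries.

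We have $x^2\le(2+x_+)\phi(x)$ for all real $x$. Moreover, $\mathbb E[q(Z_*)/\bar p(Z_*\mid Z^j)]\le1$, so $\mathbb P(Z_*\text{ light},\,\Delta_j>t+v)\le e^{-v}$. Splitting at $\Delta_j=3t$ and using (3) and (4),

$$\mathbb E[\Delta_j^2;Z_*\text{ light}]\lesssim t(\kappa_0+a+1/N).$$

For independent coordinates, the Efron–Stein inequality [18] states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on coordinate $i$. Apply it conditionally on $\theta$ and on the heavy entries and their positions, with $F_i=f(Z_{-i})$. For $j\le N$ we get

$$\mathbb E|f(Z^j)-\bar f(Z^j)|\lesssim\sigma:=\sqrt{Nt(\kappa_0+a+\zeta)}.\tag{5}$$

*Step 2: the information in fresh light examples.* Let $X=Z^n$, let $k'=\lfloor k/2\rfloor\ge k/3$, and let $W$ consist of $k'$ fresh examples. Let $I$ index the light entries of $W$, and define

$$D=\sum_{i\in I}\Delta(W_i\mid X+W_{<i}),\qquad G=f(X+W_I)-f(X),\qquad D_0=\sum_{i\in I}\Delta(W_i\mid\emptyset).$$

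By (3) and (4), $\mathbb ED\ge k'(\kappa_N-2a)$.

For a fixed $A\subseteq[k']$, successive conditioning shows that

$$L_A=\prod_{i\in A}\frac{\bar p(W_i\mid X+W_{A\cap[i-1]})}{\bar p(W_i\mid X+W_{<i})}$$

has mean at most one. Hence $\Gamma_1=\log_+\sum_AN^{-(k'-|A|)}L_A$ has mean at most $e$. The term $A=I$ gives

$$D\le G+\Gamma_1+(k'-|I|)\log N.$$

Replacing the numerators of $L_A$ by $\bar p(W_i)$ gives the same type of bound with $D_0$ in place of $G$.

Take conditional expectations of both bounds given $\theta$ and the heavy entries of $X$ with their positions. Denote that of $G$ by $\bar G$. That of $D_0$ is at most $k'\kappa_0(\theta)$, where $\kappa_0(\theta)=K(p_\theta^\circ,\bar p)\ge0$. Therefore

$$k'(\kappa_N-2a)\le\mathbb E\min\{\bar G,\,k'\kappa_0(\theta)\}+2e+ka\log N.\tag{6}$$

*Step 3: the scheme bounds $\bar G$.* If $a_\theta=1$, then $\bar G=0$. So consider $\theta$ with $a_\theta\le c_0$. Let $T$ be the output of the scheme on $X$, take $\mathcal E$ from Lemma A.2(d), and let $J$ index the heavy synthetic entries of $T$.

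Since $X\subseteq T$, we have $|J|=|T^H|-|X^H|$. Binomial variance bounds give

$$\mathbb E[\mathbf 1_{\mathcal E}|J|\mid\theta]\le ka_\theta+2\sqrt{Na_\theta}.\tag{7}$$

By Markov's inequality and $\zeta\le1$, the event $\mathcal E'=\mathcal E\cap\{|J|\le k/2\}$ has conditional probability at least $1-\varepsilon-6\sqrt{c_0}=3\eta$.

For $x\in\mathcal Z^N$, put

$$\Gamma_2(x)=\log\sum_{A\subseteq[N]}N^{-|A|}e^{\bar f(x_{-A})-\bar f(x)}\ge0.$$

Conditional Jensen and Lemma A.2(a) give $\mathbb E\Gamma_2(Z^N)\le1$. Let $l$ be the number of light entries of $X$. The heavy entries of $T_{-J}$ are exactly those of $X$, so the term $A=J$ gives

$$B(X^H,l+k-|J|)\le\bar f(T)+\Gamma_2(T)+|J|\log N.$$

A draw $z$ from $P_\theta(\cdot\mid H_\theta^c)$ satisfies $\mathbb Ee^{-\Delta(z\mid x)}\le1/(1-a_\theta)$. By Jensen's inequality, adding one light entry thus lowers $B$ by at most $2a_\theta$. Now $\bar G$ is the average over $|I|$ of $B(X^H,l+|I|)-\bar f(X)$, and on $\mathcal E'$ we have $|I|\le k'\le k-|J|$. Consequently, on $\mathcal E'$,

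$$\bar G\le\bar f(T)-\bar f(X)+\Gamma_2(T)+|J|\log N+2ka_\theta.$$

Bound $\bar f(T)-\bar f(X)$ by

$$|\bar f(T)-f(T)|+(f(T)-f(X))_++|f(X)-\bar f(X)|.$$

Use $\bar G$ on $\mathcal E'$ and $k'\kappa_0(\theta)$ on its complement. Then (5), (7) and Lemma A.2(c), (d) yield

$$\mathbb E\min\{\bar G,k'\kappa_0(\theta)\}\le(1-3\eta)k'\kappa_0+C\big(\sigma+(s+ka+\sqrt{Na})\log N\big).$$

Insert this into (6) and divide by $k'$. Since $s/k\le\zeta$, $\sqrt{Na}/k\le\zeta+a$ and $\log N\le t$,

$$\kappa_N\le(1-3\eta)\kappa_0+C\sqrt{\zeta t(\kappa_0+a+\zeta)}+C(\zeta t+a\log N).$$

The AM–GM inequality proves the lemma. ∎

*Proof of Theorem 3.1(i).* Iterate Lemma A.3 for $\lceil\eta^{-1}\log N\rceil$ rounds. This gives a sample size $j_0\lesssim N\log N$ with $v_0:=u_{j_0}\lesssim\zeta$.

Put $j_i=j_0+iN$ and $t_i=(1-\eta)^it_0$. Let $i_*\lesssim\log N$ be the last index with $t_i\ge2\log N$. Write $q_i=\bar p(\cdot\mid Z^{j_i})$.

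Starting from $H^{(-1)}=\emptyset$, construct $H^{(i)}$ by adding $\{p_\theta>e^{t_i}q_i\}$ to $H^{(i-1)}$. If the result has $P_\theta$-mass greater than $c_0$, replace it by $\mathcal Z$. Let $e_i$ be the expected mass added before this replacement, and set

$$a_i=\mathbb EP_\theta(H^{(i)}),\qquad p^{(i)}=p_\theta\mathbf 1_{(H^{(i)})^c},\qquad v_{i+1}=\frac{\mathbb EK(p^{(i)},q_{i+1})}{t_{i+1}}.$$

For $i\le i_*$ we claim

$$a_i\le c_0^{-1}\sum_{l\le i}e_l,\qquad e_i\le2v_i,\qquad\mathbb EK(p^{(i)},q_i)\le t_iv_i+a_i.\tag{8}$$

The first bound holds because replacement occurs only after more than $c_0$ mass has been added. For $i=0$, the other two follow from the definition of $g$ and (3). For $i\ge1$, the second follows from (3) and $\phi(t_i)\ge t_i/2$. For the third, deleting points with $p_\theta>e^{t_i}q_i$ from $p^{(i-1)}$ decreases $K(\cdot,q_i)$. If replacement occurs, then $K(0,q_i)=1=P_\theta(H^{(i)})$.

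Apply Lemma A.4 conditionally on $Z^{j_i}$, with $q=q_i$, $t=t_i$ and $H_\theta=H^{(i)}$, and average. Using (8) and $1-2\eta\le(1-\eta)^2$, we obtain

$$v_{i+1}\le(1-\eta)v_i+C\zeta+C\,\frac{\log N}{t_i}\,V_i,\qquad V_i:=\sum_{l\le i}v_l.$$

Summing over the rounds gives, for $i<i_*$,

$$V_{i+1}\lesssim\zeta\log N+\sum_{l\le i}\frac{\log N}{t_l}V_l.$$

The geometric series $\sum_{l\le i_*}(\log N)/t_l$ is bounded by a constant. The discrete Gronwall inequality therefore gives $V_{i_*}\lesssim\zeta\log N$. Finally, $t_{i_*}\lesssim\log N$, so

$$\mathbb Eh^2(P_\theta,q_{i_*})\le a_{i_*}+\mathbb EK(p^{(i_*)},q_{i_*})\lesssim\zeta\log^2N.$$

This estimator uses $O(N\log N)$ examples, and neither bound depends on the prior. Lemma A.1 with $j=1$ completes the proof. ∎

### A.3 Proof of Theorem 3.1(ii)

Train a nearly minimax generator on the first $\lfloor n/2\rfloor$ examples and condition on them. Let $q$ be its density, $p$ the true density, and $h$ their Hellinger distance. Draw the candidates i.i.d. from $q$. The filter accepts a candidate $z$ with probability $\min(1,2p(z)/q(z))$ and keeps the first $k$ accepted ones. If fewer are accepted, it keeps any $k$.

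The rejection probability is $\rho=\int(q-2p)_+\le4h^2$, because $x^2-2\le2(x-1)^2$. More than $s$ rejections thus occur with probability at most

$$\frac{(k+s)\rho}{s+1}\le\frac{8h^2}{\zeta}.$$

Outside this event, the kept candidates agree with the first $k$ accepted from an infinite stream. These are i.i.d. from $q'=\min(q,2p)/(1-\rho)$. If $h^2\le1/8$, then

$$\chi^2(q'\|p)\le4\int\frac{(\min(q,2p)-p)^2}{p}\lesssim h^2.$$

Shuffle them with the $\lceil n/2\rceil$ unused real examples. By Theorem 2.1, the $\chi^2$ divergence from a real sample is at most $e^{Ch^2/\zeta}-1$. Since $d_{\rm TV}\le\min(1,\sqrt{\chi^2})$, the total conditional error is $\lesssim h/\sqrt\zeta$. This bound is trivial when $h^2>1/8$. Averaging over the first half of the data and shuffling the whole set gives error $\lesssim\sqrt{r_{\lfloor n/2\rfloor}/\zeta}$. ∎

### A.4 Proof of Theorem 3.2

*Unlearnability.* Let tokens be uniform on the graph of a uniformly random function $\sigma:[A]\to[A]$. Let $\Lambda$ be the total length of $m$ documents, and let $Q$ be the first-token marginal of a generator's output. The affinity $1-h^2$ is at most $\sum_i\sqrt{Q(i,\sigma(i))/A}$.

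By Cauchy–Schwarz, observed indices contribute at most $\min(1,\sqrt{\Lambda/A})$. For unobserved indices, $\sigma(i)$ remains uniform given the data, so their expected contribution is at most $A^{-1/2}$. The length $\Lambda$ is finite and its law does not depend on $A$. Letting $A\to\infty$ gives $r_m=1$.

*The amplifier.* We may assume $k/n\le1/64$. Put $j=\lceil n^{1/3}k^{2/3}\rceil\ge4k$ and $c=\lceil\log_2(k+1)\rceil\le k$. Call a document *long* if its level is at least $j$.

Discard a uniformly chosen long document and draw $k+1$ fresh levels. Except with probability $O(k/j)$, all of them are at most $j-c$. In that case, cut disjoint pieces of the corresponding lengths from the discarded document and add them to the remaining documents. If either step fails, keep $n-1$ documents and fill the output arbitrarily.

The discarded tokens are i.i.d. and independent of the remaining documents. It remains to bound the effect of the deletion. On the event that a long document exists, the remaining sequence has density $n/(j(L+1))$ with respect to $\mathcal D^{n-1}$, where $L$ counts its long documents. Under $\mathcal D^{n-1}$ we have $L\sim\mathrm{Bin}(n-1,1/j)$. The deletion therefore contributes at most

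$$\mathbb E\Big(1-\frac{n}{j(L+1)}\Big)_+\le\mathbb E\Big(\frac{j(L+1)}n-1\Big)_+\le\frac jn+\sqrt{\frac jn}.$$

The total error is $\lesssim k/j+\sqrt{j/n}\lesssim(k/n)^{1/3}$. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.2

*Proof of Theorem 3.3(i).* Constants here depend only on $\gamma$ and $\varepsilon$. Put $L=1+\gamma$, and let $u$ satisfy $u-u^L=\tau_\gamma$. Set

$$t=\log\frac2{\tau_\gamma-\varepsilon},\qquad c=\frac{\tau_\gamma-\varepsilon}{2L}.$$

*Step 1: the additional examples often carry little information.* Fix a finitely supported prior, and let $x_\theta$ be a $u$-quantile of $f(Z^n)$ given $\theta$. Lemma A.2(c) shows that the amplifier's output satisfies $f(T)\le x_\theta+t$ with probability at least $u-e^{-t}$. Hence

$$\mathbb P(f(Z^N)\le x_\theta+t)\ge u-e^{-t}-\varepsilon.$$

Split $Z^N$ into $L$ blocks of size $n$. All blocks have $f<x_\theta$ with probability at most $u^L$. So with probability at least $\tau_\gamma-\varepsilon-e^{-t}$, some block has $f\ge f(Z^N)-t$. By symmetry,

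$$\mathbb P\big(f(Z^N)-f(Z^n)\le t\big)\ge c.\tag{9}$$

*Step 2: a posterior draw is often accurate.* Write $Z^N=(X,W)$ with $X=Z^n$. Call $\theta$ *plausible* if $p_\theta(W)\le e^t\bar p(W\mid X)$. Draw $\theta'$ from the posterior given $Z^N$. By (9) and Jensen's inequality, both $\theta$ and $\theta'$ are plausible with probability at least $c^2$.

Given $X$, the joint density of $(\theta,\theta',W)$ is

$$\pi(\theta\mid X)\,\pi(\theta'\mid X)\,\frac{p_\theta(W)p_{\theta'}(W)}{\bar p(W\mid X)}.$$

When both are plausible, the fraction is at most $e^t\sqrt{p_\theta(W)p_{\theta'}(W)}$. Thus the probability that both are plausible and $h^2(P_\theta,P_{\theta'})>\rho$ is at most $e^{t-k\rho}$. With $\rho=(t+\log(2/c^2))/k$, we conclude that $h^2(P_\theta,P_{\theta'})\le\rho$ with probability at least $c^2/2$.

*Step 3: a single generator for the class.* On a finite subclass, the vectors of success probabilities of randomized estimators form a convex set. By separation, one estimator achieves $h^2\le\rho$ with probability at least $c^2/4$ for every member. Among a constant number $J$ of independent runs, at least one succeeds except with probability $10^{-4}$.

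We use the following selection theorem [19]. Given distributions $Q_1,\dots,Q_J$ and $n$ examples from any $P$, one can choose $\widehat Q$ with

$$\mathbb Eh^2(P,\widehat Q)\lesssim\min_ih^2(P,Q_i)+\log(eJ)/n.$$

Since $h^2(P^j,Q^j)\le jh^2(P,Q)$, taking $j=\lfloor c'n\rfloor$ with $c'$ small gives $\mathbb Eh^2(P^j,\widehat Q^j)\le2\cdot10^{-4}$. If $j=0$ the theorem is trivial. Otherwise Lemma A.1 gives an estimator $R$ of $P^j$ that uses $O(n)$ examples and has risk at most $10^{-3}$ on all of $\mathcal P$.

With probability at least $0.9$ we have $h(P^j,R)\le0.1$. Choose $\widehat P$ from a countable dense subset of $\mathcal P$ to minimize $h(\widehat P^j,R)$ up to $0.1$. On this event $h(P^j,\widehat P^j)\le0.3$, which implies $h^2(P,\widehat P)\le1/j\lesssim1/n$. ∎

*Proof of Theorem 3.3(ii).* Part (i) and $r_m=1$ show that the lower limit of the optimal error is at least $\tau_\gamma$.

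For the upper limit, let $\Phi$ be the distribution function of the largest of $n$ levels. The largest of $N$ levels has distribution function $\Phi^L$. The atom of $\Phi$ at $j$ is at most

$$\frac n{j^2}\Big(1+\frac1j\Big)^{-n}\le\frac2{n-1}.$$

With $b=\lceil\log_2N\rceil$, every integer $x$ therefore satisfies

$$\Phi(x+b)-\Phi(x)^L\le\delta:=\tau_\gamma+\frac{2b}{n-1}.$$

For $V$ uniform on $(0,1)$, couple the old maximum $\Phi^{-1}(V)$ with the new maximum $(\Phi^L)^{-1}((V-\delta)\bmod1)$. When $V>\delta$, the old maximum exceeds the new one by at least $b$.

This coupling does not involve the token distribution. The amplifier uses it to draw the new maximum given the old one, and then all $N$ new levels given their maximum. If the gap is at least $b$, it cuts the $N$ new documents from the longest old one. Given all levels, their tokens are i.i.d. The error is thus at most $\delta$, which tends to $\tau_\gamma$. ∎

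*Proof of Corollary 3.2.* The implication $3\Rightarrow1$ is immediate. For $2\Rightarrow3$, the error of plain GDA is at most $\sup_{\mathcal D}\mathbb E\min(1,\sqrt{2m_G}\,h(\mathcal D,\mathcal D_G(S)))$.

For $1\Rightarrow2$, dropping outputs gives an amplifier from $m$ to $2m$ examples with error $o(1)$. Applying it repeatedly to $m$ of the current examples gives one from $am$ to $bm$ examples with error $o(1)$, for all fixed integers $1\le a<b$.

Fix $a$ and $\delta>0$. For large $m$, apply Theorem 3.3(i) at size $am$ with $\gamma=1$ and $\varepsilon=1/8$. It gives a generator with $h\le R:=\sqrt{C/(am)}$ with probability at least $0.9$, where $C$ is absolute. Run $O(\log(1/\delta))$ independent copies and select one that is within $2R$ of a majority. This gives $h\le3R$ with probability at least $1-\delta$.

The required sample is a fixed multiple of $m$, so it can be simulated from $m$ examples with error $o(1)$. Letting $a\to\infty$ and $\delta\to0$ sufficiently slowly proves statement 2. ∎
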